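# How Far Can NETS Be Tuned? Sharp Inequalities Between Jarzynski Weights at Different Diffusion Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The Non-Equilibrium Transport Sampler (NETS) of Albergo and Vanden-Eijnden allows the diffusion coefficient $\varepsilon$ to be changed after training in order to improve the importance weights. We determine how much this can achieve. Our setting is the continuous-time sampler without resampling, with $\varepsilon>0$ and any smooth potentials and drift for which Jarzynski's equality holds. We prove that changing $\varepsilon$ by a factor $\lambda$ changes the Bhattacharyya divergence of the weights by at most the same factor, in either direction. More generally, for any two Rényi orders and any two constant diffusion coefficients, we find the best constant by which one divergence bounds the other, or show that there is none. It follows that, unless the weights are already constant, the effective sample size (ESS) approaches one no faster than $1/\varepsilon$. We also identify, up to rescaling and limits, the functions of $\varepsilon$ that can occur as the Bhattacharyya divergence. In contrast, the population ESS can approximate any continuous $[0,1]$-valued function on a compact range of $\varepsilon$, even with a Gaussian target and an arbitrarily small physics-informed (PINN) training loss.

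## 1 Introduction

This paper asks how much a trained sampler can be improved by changing its noise level. In NETS (Albergo & Vanden-Eijnden, 2024), walkers follow annealed Langevin dynamics with an extra learned drift, and Jarzynski weights correct the error of that drift. The formula for the weights does not contain the diffusion coefficient $\varepsilon$, which can therefore be chosen after training. Albergo and Vanden-Eijnden propose choosing it to maximize the ESS. They observe large gains as it grows, at the price of more integration steps.

Their theory does not quantify these gains. The usual prediction, an error of order $1/\varepsilon$, comes from an expansion in which the walkers have time to equilibrate. For multimodal targets, that regime may begin only at exponentially large $\varepsilon$. One might hope for a much faster improvement before then, for instance when walkers start to cross a barrier or when the diffusion cooperates with the learned transport.

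We show that this cannot happen for the Bhattacharyya divergence $B(\varepsilon)=-4\log\mathbb E_\varepsilon\sqrt w$, where $w$ is the weight normalized to have mean one. For every $\lambda\ge1$,

$$
\lambda^{-1}B(\varepsilon)\le B(\lambda\varepsilon)\le\lambda B(\varepsilon).
$$

This holds in every dimension, with no convexity, mixing or small-error assumption. All our results concern the continuous-time sampler with smooth coefficients, positive diffusion and no resampling, and they assume Jarzynski's equality.

Our **main contributions** are as follows.

- We prove a Hölder inequality whose factors are moments of the weights at *different* diffusion coefficients (Proposition 1).
- We compare the Rényi divergences of any two orders at any two diffusion schedules. For constant schedules, one-dimensional examples show that the constant is optimal for every choice of parameters (Proposition 2).
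- We deduce, for each individual model, limits on the ESS and on the number of walkers that tuning can reach (Proposition 3). These limits also hold for inertial NETS at fixed mobility (Proposition 6).
- We show that $\varepsilon B(\varepsilon)$ is a nonnegative concave function of $\varepsilon^2$, and that up to rescaling and limits this is the only constraint. The population ESS curve can approximate any continuous $[0,1]$-valued function on a compact interval (Propositions 4 and 5).

### 1.1 Related work

**Weights with added transport.** The weights studied here go back to Jarzynski (1997) and Neal (2001) and, with an added drift, to Vaikuntanathan & Jarzynski (2008). Vargas et al. (2024) and Albergo & Vanden-Eijnden (2024) learn this drift. The latter bound the Kullback–Leibler (KL) error of the unweighted walkers by the square root of the PINN loss. Lee & Jarzynski (2026) instead change the weight functional after simulation, which our bounds do not restrict.

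**Dependence on the driving speed.** Without added drift, $\varepsilon$ is the duration of the protocol. The $1/\varepsilon$ law is classical for slow driving (Sekimoto & Sasa, 1997; Sivak & Crooks, 2012), and the dragged harmonic trap is exactly solvable (Mazonka & Jarzynski, 1999). Guo, Tao & Chen (2025) prove a non-asymptotic upper bound: a duration proportional to the Wasserstein action of the path suffices to concentrate the weights. Known lower bounds use the distance travelled by the law of the walkers (Aurell et al., 2012) or changes in the masses of basins (Carbone, 2026). Our bounds compare one model with itself at two speeds. We do not know of earlier inequalities of this kind for Jarzynski weights that hold arbitrarily far from equilibrium.

**Kinetic energy and Fisher information.** Our starting point combines the logarithmic transformation of Fleming (1978) with the splitting of a control cost into kinetic energy and Fisher information. This splitting is known from the Schrödinger problem (Chen, Georgiou & Pavon, 2016; Gentil, Léonard & Ripani, 2017).

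The closest earlier result we know is that of Conforti & Tamanini (2021). They consider a fixed reversible diffusion with prescribed endpoint laws, under a curvature bound. When the invariant measure is a probability, their derivative formula shows that duration times entropic cost is nondecreasing. Liu et al. (2019) prove a related monotonicity in frequency for time-periodic principal eigenvalues. We treat driven dynamics with arbitrary drift and moments of every real order, and we obtain the optimal constants. At equal diffusion coefficients, our comparison recovers the classical inequalities between Rényi orders (van Erven & Harremoës, 2014).

## 2 Methods

### 2.1 Setup and notations

A *model* consists of a potential $U_t(x)$ and a drift $\hat b_t(x)$, both smooth on $[0,1]\times\mathbb R^d$, with $Z_t=\int e^{-U_t}dx<\infty$. We write $\rho_t=e^{-U_t}/Z_t$. A *schedule* is a smooth function $\varepsilon:[0,1]\to(0,\infty)$. The walkers and their normalized weights are

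$$
dX_t=\big(\hat b_t-\varepsilon_t\nabla U_t\big)(X_t)\,dt+\sqrt{2\varepsilon_t}\,dW_t,\qquad X_0\sim\rho_0, \tag{1}
$$

$$
w=\frac{Z_0}{Z_1}\exp\int_0^1 r_t(X_t)\,dt,\qquad r_t=\nabla\cdot\hat b_t-\nabla U_t\cdot\hat b_t-\partial_tU_t . \tag{2}
$$

We denote expectation under (1) by $\mathbb E_\varepsilon$. Throughout, we assume the property that makes NETS valid:

**(J)** For every schedule, the solution of (1) does not explode and $\mathbb E_\varepsilon w=1$.

Appendix A.1 recalls why (J) holds whenever, for some $K$,

$$
x\cdot\nabla U_t(x)\ge-K(1+|x|^2),\qquad |x\cdot\hat b_t(x)|\le K(1+|x|^2). \tag{3}
$$

This covers Gaussian mixtures and lattice $\varphi^4$ potentials with Lipschitz drifts, and all our examples.

We measure the spread of the weights by

$$
D_\alpha(\varepsilon)=\frac{\log\mathbb E_\varepsilon w^\alpha}{\alpha(\alpha-1)}\in[0,\infty],\qquad\alpha\in\mathbb R\setminus\{0,1\},
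$$

and by the two path-space KL divergences $D_0=-\mathbb E_\varepsilon\log w$ and $D_1=\mathbb E_\varepsilon[w\log w]$. If $\log w$ is Gaussian, every $D_\alpha$ equals half its variance. Two orders are of special interest:

$$
B(\varepsilon)=D_{1/2}(\varepsilon),\qquad \mathrm{ESS}(\varepsilon)=\frac1{\mathbb E_\varepsilon w^2}=e^{-2D_2(\varepsilon)} .
$$

The quantity $B$ is always finite, and it vanishes only if $w=1$ almost surely. By ESS we always mean the population value above.

The Rényi divergences between the weighted and unweighted path laws are $\alpha D_\alpha$ and $(1-\alpha)D_\alpha$. We use the following standard facts (van Erven & Harremoës, 2014).

**(R)** The function $\alpha D_\alpha$ is nondecreasing on $(0,\infty)$, and $(1-\alpha)D_\alpha$ is nonincreasing on $(-\infty,1)$. Moreover, $D_0$ and $D_1$ are the limits of $D_\alpha$ from inside $(0,1)$.

Finally, the *ratio* of two schedules is

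$$
\lambda=\max_{t\in[0,1]}\max\{\varepsilon_t'/\varepsilon_t,\ \varepsilon_t/\varepsilon_t'\}\ge1 .
$$

### 2.2 A Hölder inequality across diffusion coefficients

The path laws of (1) for two different schedules are mutually singular, so they cannot be compared by a change of measure. We compare them through flows of densities instead.

Consider probability densities $\nu_t$ transported by a velocity $\hat b_t+u_t$, and put $g_t=\nabla\log(\nu_t/\rho_t)$. After a localization, $-\log\mathbb E_\varepsilon w^\alpha$ is the minimum over all such flows of

$$
(1-\alpha)\mathrm{KL}(\nu_0\|\rho_0)+\alpha\,\mathrm{KL}(\nu_1\|\rho_1)+\frac14\int_0^1\!\!\int q_{\varepsilon_t,\alpha}(u_t,g_t)\,\nu_t\,dx\,dt,
$$

where

$$
q_{\varepsilon,\alpha}(u,g)=\frac{|u+\varepsilon g|^2}{\varepsilon}-4\alpha\,u\cdot g=\frac{|u-\varepsilon g|^2}{\varepsilon}+4(1-\alpha)\,u\cdot g. \tag{4}
$$

The set of admissible flows depends on neither $\varepsilon$ nor $\alpha$. This reduces the comparison to the matrix of the form (4),

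$$
M(\varepsilon,\alpha)=\begin{pmatrix}1/\varepsilon&1-2\alpha\\ 1-2\alpha&\varepsilon\end{pmatrix},\qquad\det M(\varepsilon,\alpha)=4\alpha(1-\alpha).
$$

**Proposition 1 (Hölder inequality).** *Fix a model, schedules $\varepsilon^0,\dots,\varepsilon^n$, real numbers $\alpha_0,\dots,\alpha_n$, and $c_1,\dots,c_n>0$. Suppose that, in the positive semidefinite order,*

$$
\sum_{j=1}^nc_jM(\varepsilon^j_t,\alpha_j)\preceq M(\varepsilon^0_t,\alpha_0)\qquad\text{for all }t\in[0,1]. \tag{5}
$$

*Then*

$$
\mathbb E_{\varepsilon^0}w^{\alpha_0}\le\prod_{j=1}^n\big(\mathbb E_{\varepsilon^j}w^{\alpha_j}\big)^{c_j}.
$$

The proof is in Appendix A.2. If all schedules agree, $\sum c_j=1$ and $\sum c_j\alpha_j=\alpha_0$, this is the usual Hölder inequality.

### 2.3 The optimal comparison of two runs

Let $C_*=C_*(\alpha,\alpha',\lambda)$ be the smallest $C\ge\lambda$ such that

$$
(C-\lambda)(C-\lambda^{-1})\ge\big(C(2\alpha-1)-(2\alpha'-1)\big)^2, \tag{6}
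$$

with $C_*=\infty$ if there is none. For $C>0$, these two conditions say exactly that $M(\varepsilon'_t,\alpha')\preceq C\,M(\varepsilon_t,\alpha)$ for all $t$.

**Proposition 2 (Sharp comparison).** *Let $\alpha,\alpha'\in\mathbb R$, and let $\varepsilon,\varepsilon'$ be schedules with ratio $\lambda$.*

*(i) If $C_*<\infty$, then every model satisfies*

$$
D_\alpha(\varepsilon)\le C_*\,D_{\alpha'}(\varepsilon').
$$

*(ii) Suppose that the schedules are constant. For every positive $C<C_*$ there is a one-dimensional model, with Lipschitz $\nabla U$ and $\hat b$, such that $D_\alpha(\varepsilon)>C\,D_{\alpha'}(\varepsilon')$.*

This is our main result. Part (i) is proven in Appendix A.3 and part (ii) in Appendix A.5. Solving (6) gives the following cases.

| Orders | Optimal constant $C_*$ |
|---|---|
| $\alpha=\alpha'=\frac12$ | $\lambda$ |
| $\alpha=\frac12$, $\alpha'\in\{0,1\}$ | $\lambda+\lambda^{-1}$ |
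| $\alpha=\frac12$, $\alpha'=2$ | $C_\lambda:=\frac12\big(\lambda+\lambda^{-1}+\sqrt{(\lambda-\lambda^{-1})^2+36}\big)\le\lambda+3$ |
| $\alpha=\alpha'\notin(0,1)$, $\lambda>1$ | $\infty$ |
| $\alpha,\alpha'>1$ | finite if and only if $\sqrt{\alpha'}+\sqrt{\alpha'-1}\ge\sqrt\lambda\,\big(\sqrt\alpha+\sqrt{\alpha-1}\big)$ |

The last row, checked in Appendix A.3, gives the exact loss of moments caused by retuning. For example, bounding $D_2$ after $\varepsilon$ is doubled or halved requires a divergence of order about $3.44$ or higher before the change.

### 2.4 Lower bounds on post-training tuning

**Proposition 3 (Limits of tuning).** *Fix a model and a schedule $\varepsilon$. Let $\varepsilon'$ be any schedule whose ratio to $\varepsilon$ is at most $\lambda$, and put $h=B(\varepsilon)/(\lambda+\lambda^{-1})$. Then*

$$
B(\varepsilon')\ge\frac{B(\varepsilon)}\lambda,\qquad D_0(\varepsilon'),\,D_1(\varepsilon')\ge h,\qquad \mathrm{ESS}(\varepsilon')\le e^{-2B(\varepsilon)/C_\lambda}. \tag{7}
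$$

*Moreover, let $\bar w$ be the average weight of $n$ walkers run with $\varepsilon'$. If $\mathbb P(\bar w\ge\frac12)\ge\frac12$, then*

$$
\log n\ge h-3\sqrt h . \tag{8}
$$

The proof is in Appendix A.3. Since $\bar w$ is the estimated partition function divided by the true one, (8) bounds the number of walkers needed to estimate $Z_1$ within a factor of two.

These bounds apply to each model individually. Reaching an ESS of $\frac12$ requires $\lambda\ge2B(\varepsilon)/\log2-3$, whatever the shape of the new schedule. For constant schedules, (7) also gives

$$
\liminf_{\varepsilon\to\infty}\ \varepsilon\,\big(1-\mathrm{ESS}(\varepsilon)\big)\ \ge\ 2\sup_{\varepsilon>0}\ \varepsilon B(\varepsilon). \tag{9}
$$

The right side is positive unless the weights are constant. A better but still imperfect drift can therefore never beat the rate $1/\varepsilon$.

### 2.5 The shape of tuning curves

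In this subsection all schedules are constant.

**Proposition 4 (Bhattacharyya curves).** *For every model, the function $s\mapsto\sqrt s\,B(\sqrt s)$ is concave and nondecreasing on $(0,\infty)$. Conversely, every concave function $G:(0,\infty)\to[0,\infty)$ is a locally uniform limit of positive multiples of such functions, arising from one-dimensional models.*

**Proposition 5 (ESS curves).** *Let $I\subset(0,\infty)$ be a compact interval, let $e:I\to[0,1]$ be continuous, and let $\eta>0$. In some finite dimension there is a model with a time-independent Gaussian density $\rho_t$ and a bounded Lipschitz drift such that*

$$
\sup_{\varepsilon\in I}|\mathrm{ESS}(\varepsilon)-e(\varepsilon)|<\eta .
$$

*Its PINN loss, which here is $\int_0^1\int r_t^2\,\hat\rho_t\,dx\,dt$, is smaller than $\eta$ both when $\hat\rho_t=\rho_t$ and when $\hat\rho_t$ is the law of the walkers for any $\varepsilon\in I$.*

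Both results are proven in Appendix A.6. By Proposition 5, the ESS can pass from nearly one to nearly zero and back any number of times, in an arbitrarily short range of $\varepsilon$. In the construction, the variance comes from rare paths that a small sample would miss. This is consistent with the warnings of Chatterjee & Diaconis (2018) about variance-based diagnostics, and it is why Proposition 3 takes $B$ as its input.

## 3 Extensions and Generalizations

### 3.1 Preconditioned and inertial NETS

Given a constant positive semidefinite matrix $\Gamma$, keep the weights (2) and replace (1) by

$$
dX_t=\big(\hat b_t-\varepsilon_t\Gamma\nabla U_t\big)(X_t)\,dt+\sqrt{2\varepsilon_t}\,\Gamma^{1/2}dW_t . \tag{10}
$$

The inertial sampler of Albergo & Vanden-Eijnden (2024) also uses the weights (2). Its dynamics are

$$
dX_t=\big(\hat b_t(X_t)+P_t\big)dt,\qquad dP_t=-\mu\nabla U_t(X_t)\,dt-\mu\varepsilon_t^{-1}P_t\,dt+\mu\sqrt{2\varepsilon_t^{-1}}\,dW_t, \tag{11}
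$$

with $P_0\sim N(0,\mu\,\mathrm{Id})$ independent of $X_0$.

**Proposition 6 (Degenerate noise).** *Consider (10) with fixed $\Gamma$, or (11) with fixed $\mu>0$, and assume (J) for these dynamics. Then Propositions 1, 2(i) and 3, and the first assertion of Proposition 4, remain true.*

The proof is in Appendix A.7. We do not claim that the constants are optimal within the inertial family.

### 3.2 Driven diffusions in physical time

Take $\hat b=0$ and $\varepsilon\equiv\tau$. After a change of time, (1) describes an overdamped system at unit temperature, driven out of equilibrium by a protocol of duration $\tau$. The weight is $w=e^{-W_{\rm diss}}$, where $W_{\rm diss}$ is the dissipated work. Proposition 4 says that

$$
-\tau\log\mathbb E\,e^{-W_{\rm diss}/2}
$$

is nondecreasing in $\tau$ and concave in $\tau^2$. This is a form of the slow-driving law that holds at every speed.

## 4 Implementation

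**Estimating $B$.** A pilot run with $n$ walkers gives the statistic

$$
\hat O=\frac{\big(n^{-1}\sum_i\sqrt{w_i}\big)^2}{n^{-1}\sum_iw_i}\in(0,1].
$$

It does not require $Z_1$, and it converges to $e^{-B/2}$ as $n\to\infty$. By Cauchy–Schwarz, $\mathbb E\hat O\ge(\mathbb E\sqrt w)^2/\mathbb Ew=e^{-B/2}$ for every $n$. Its bias therefore points in the conservative direction for the lower bounds of Proposition 3.

**Searching over $\varepsilon$.** Suppose $B$ attains its minimum over an interval at an interior point $\varepsilon_*$. A supporting line of the concave function in Proposition 4 gives $B(\varepsilon)\le a/\varepsilon+b\varepsilon$, with $a,b\ge0$ and equality at $\varepsilon_*$. The right side then also has a local minimum at $\varepsilon_*$, so $a/\varepsilon_*=b\varepsilon_*$. Hence

$$
B(y\varepsilon_*)\le\tfrac12(y+y^{-1})\,B(\varepsilon_*)\qquad\text{for all }y>0.
$$

Consider a grid that contains the endpoints and has consecutive ratios at most $2$. It finds the minimum of $B$ within a factor $3/(2\sqrt2)<1.061$, however many local minima there are. By Proposition 5, no fixed finite grid has a comparable guarantee for the population ESS.

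## 5 Examples

### 5.1 Moving Gaussian

Let $U_t(x)=\frac a2(x-vt)^2$ and $\hat b=0$, as in Mazonka & Jarzynski (1999), and let $\varepsilon$ be constant. Then $r_t(x)=av(x-vt)$, and $X$ is a Gaussian process with covariance $a^{-1}e^{-a\varepsilon|t-s|}$. Hence $\log w$ is Gaussian, and for every $\alpha$,

$$
D_\alpha(\varepsilon)=\frac{v^2}{\varepsilon}\Big(1-\frac{1-e^{-a\varepsilon}}{a\varepsilon}\Big).
$$

Equality holds in (9). Letting $a\to\infty$ shows that the first bound in (7) is sharp at every value of $B(\varepsilon)$.

The example also shows why we require $\varepsilon>0$. The value at $\varepsilon=0$ is $av^2/2$, which is unbounded in $a$, whereas $D_\alpha(\varepsilon)\le v^2/\varepsilon$.

### 5.2 Stiff one-dimensional models

Call a smooth map $\gamma=(u,g):\mathbb R\to\mathbb R^2$ a *profile* if $\gamma(x)=(0,x)$ for large $|x|$. For $N\ge1$, define the time-independent model

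$$
U(x)=N\int_0^xg(y)\,dy,\qquad\hat b(x)=-Nu(x). \tag{12}
$$

**Proposition 7 (Realizing a planar curve).** *For the model (12) and constant $\varepsilon$, as $N\to\infty$,*

$$
\log\mathbb E_\varepsilon w^\alpha=-\frac{N^2}4\min_{x\in\mathbb R}q_{\varepsilon,\alpha}(\gamma(x))+O(N),
$$

*uniformly for $(\varepsilon,\alpha)$ in compact subsets of $(0,\infty)\times\mathbb R$.*

The proof is in Appendix A.4. Our remaining constructions consist of choosing the curve $\gamma$. Its image may have corners or retrace itself, since the parametrization can slow down to infinite order at finitely many points.

These models have equal base and target, and a deliberately wrong drift. To move the target, replace them by $U(x-m_t)$ and $\hat b(x-m_t)+\dot m_t$ for any smooth $m_t$. This leaves the law of the weights unchanged.

## References

- M. S. Albergo and E. Vanden-Eijnden. NETS: A non-equilibrium transport sampler. arXiv:2410.02711, 2024.
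- E. Aurell, K. Gawędzki, C. Mejía-Monasterio, R. Mohayaee and P. Muratore-Ginanneschi. Refined second law of thermodynamics for fast random processes. *J. Stat. Phys.* 147, 2012.
- D. Carbone. Teleported free energy simulations. arXiv:2610.40428, 2026.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.
- Y. Chen, T. T. Georgiou and M. Pavon. On the relation between optimal transport and Schrödinger bridges: a stochastic control viewpoint. *J. Optim. Theory Appl.* 169, 2016.
- G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.* 280, 2021. arXiv:1912.10555.
- W. H. Fleming. Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4, 1978.
- I. Gentil, C. Léonard and L. Ripani. About the analogy between optimal transport and minimal entropy. *Ann. Fac. Sci. Toulouse Math.* 26, 2017.
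- W. Guo, M. Tao and Y. Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575, 2025.
- C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.* 78, 2690, 1997.
- S. Lee and C. Jarzynski. Estimating free energy differences with virtually escorted trajectories. arXiv:2606.30451, 2026.
- S. Liu, Y. Lou, R. Peng and M. Zhou. Monotonicity of the principal eigenvalue for a linear time-periodic parabolic operator. arXiv:1903.11757, 2019.
- O. Mazonka and C. Jarzynski. Exactly solvable model illustrating far-from-equilibrium predictions. arXiv:cond-mat/9912121, 1999.
- R. M. Neal. Annealed importance sampling. *Stat. Comput.* 11, 2001.
- K. Sekimoto and S. Sasa. Complementarity relation for irreversible process derived from stochastic energetics. *J. Phys. Soc. Jpn.* 66, 1997.
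- D. A. Sivak and G. E. Crooks. Thermodynamic metrics and optimal paths. *Phys. Rev. Lett.* 108, 190602, 2012.
- S. Vaikuntanathan and C. Jarzynski. Escorted free energy simulations: improving convergence by reducing dissipation. *Phys. Rev. Lett.* 100, 190601, 2008.
- T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory* 60, 2014.
- F. Vargas, S. Padhy, D. Blessing and N. Nüsken. Transport meets variational inference: controlled Monte Carlo diffusions. *ICLR*, 2024.

## A Appendix

### A.1 The growth condition implies (J)

Under (3), the Lyapunov function $1+|x|^2$ rules out explosion for (1). It also rules out explosion for the reversed diffusion, which has drift $-\hat b_{1-t}-\varepsilon_{1-t}\nabla U_{1-t}$ and diffusion coefficient $\varepsilon_{1-t}$.

Let $p_t$ be the density of $X_t$, weighted by $\exp\int_0^tr_s(X_s)ds$ and killed on leaving a ball. Substitution in the forward equation shows that $f_t=Z_0e^{U_t}p_t$ solves

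$$
\partial_tf=\varepsilon\Delta f-(\hat b+\varepsilon\nabla U)\cdot\nabla f,\qquad f_0=1,
$$

with zero boundary values. Thus $f_1(x)$ is the probability that the reversed diffusion started at $x$ stays in the ball. As the ball grows, $\mathbb E_\varepsilon[w;\text{no exit}]=\int\rho_1f_1\to1$.

### A.2 Proof of Proposition 1

We first work on a flat torus $\mathbb T$, with smooth $U$ and $\hat b$ and a smooth function $V\ge0$. In this setting $\rho_t=e^{-U_t}$ need not be normalized. For $k\ge0$, put

$$
\mathcal Z(\varepsilon,\alpha,k)=\int_{\mathbb T}\rho_0(x)\,\mathbb E_\varepsilon\Big[\exp\int_0^1(\alpha r_t-kV)(X_t)\,dt\ \Big|\ X_0=x\Big]dx .
$$

Call a pair $(\nu,u)$ *admissible* if it is smooth, each $\nu_t$ is a positive probability density, and

$$
\partial_t\nu+\nabla\cdot\big((\hat b+u)\nu\big)=0 .
$$

Write $g_t=\nabla\log(\nu_t/\rho_t)$ and $H_t=\int\nu_t\log(\nu_t/\rho_t)$.

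**Lemma.** *The quantity $-\log\mathcal Z(\varepsilon,\alpha,k)$ is the minimum over admissible pairs of*

$$
J_{\varepsilon,\alpha,k}=(1-\alpha)H_0+\alpha H_1+\int_0^1\!\!\int_{\mathbb T}\Big[\tfrac14q_{\varepsilon_t,\alpha}(u_t,g_t)+kV\Big]\nu_t\,dx\,dt .
$$

*Proof.* Define $\psi$ by $e^{\psi_t(x)}=\mathbb E_\varepsilon[\exp\int_t^1(\alpha r_s-kV)(X_s)ds\mid X_t=x]$. By the Feynman–Kac formula, $\psi$ is smooth, $\psi_1=0$, and

$$
\partial_t\psi+(\hat b-\varepsilon\nabla U)\cdot\nabla\psi+\varepsilon\Delta\psi+\varepsilon|\nabla\psi|^2+\alpha r-kV=0 .
$$

For an admissible pair, integration by parts gives

$$
\frac{dH_t}{dt}=\int(u\cdot g-r)\,\nu,\qquad
\frac d{dt}\int\psi\,\nu=\int\Big[(u+\varepsilon g)\cdot\nabla\psi-\varepsilon|\nabla\psi|^2-\alpha r+kV\Big]\nu .
$$

Use the first identity to eliminate $r$ from the second, and complete the square. By (4),

$$
\frac d{dt}\int\psi\,\nu=\alpha\frac{dH_t}{dt}+\int\Big[\tfrac14q_{\varepsilon,\alpha}(u,g)+kV-\frac{|u+\varepsilon g-2\varepsilon\nabla\psi|^2}{4\varepsilon}\Big]\nu .
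$$

Now integrate in time. With the probability density $\nu_0^*=\rho_0e^{\psi_0}/\mathcal Z$, the result reads

$$
J_{\varepsilon,\alpha,k}+\log\mathcal Z=\mathrm{KL}(\nu_0\|\nu_0^*)+\int_0^1\!\!\int\frac{|u+\varepsilon g-2\varepsilon\nabla\psi|^2}{4\varepsilon}\,\nu\ \ge0 .
$$

To obtain equality, let $\nu$ solve the Fokker–Planck equation with initial density $\nu_0^*$, drift $\hat b-\varepsilon\nabla U+2\varepsilon\nabla\psi$ and diffusion coefficient $\varepsilon$. This solution is smooth and positive, and it is admissible with $u=2\varepsilon\nabla\psi-\varepsilon g$. ∎

**The inequality on the torus.** Test (5) on the vectors $(\mp\varepsilon_t^0,1)$ and use the two expressions in (4). This gives

$$
\sum_jc_j\alpha_j\le\alpha_0,\qquad\sum_jc_j(1-\alpha_j)\le1-\alpha_0 . \tag{13}
$$

Suppose that $\rho_0$ and $\rho_1$ have mass at most one. Then $H_0,H_1\ge0$ by Jensen's inequality. Put $k_0=k\sum_jc_j$. By (13), and by (5) applied to each pair of coordinates $(u_i,g_i)$, every admissible pair satisfies

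$$
J_{\varepsilon^0,\alpha_0,k_0}\ge\sum_jc_jJ_{\varepsilon^j,\alpha_j,k}.
$$

The lemma yields

$$
\mathcal Z(\varepsilon^0,\alpha_0,k_0)\le\prod_j\mathcal Z(\varepsilon^j,\alpha_j,k)^{c_j}. \tag{14}
$$

**Passage to $\mathbb R^d$.** Adding $(1-t)\log Z_0+t\log Z_1$ to $U_t$ changes neither $X$ nor $w$. We may therefore assume $Z_0=Z_1=1$.

Fix $R>0$. Take a smooth cutoff $0\le\chi\le1$ that equals one on $\{|x|\le R+1\}$ and vanishes outside $\{|x|\le R+2\}$. On the torus of side $2R+6$, use the drift $\chi\hat b_t$ and the density

$$
\chi e^{-U_t}+\eta(1-\chi).
$$

For small $\eta>0$, this density has mass at most one at $t=0$ and $t=1$. Choose $V$ to vanish exactly on $\{|x|\le R\}$.

The two models agree on a neighborhood of this ball, and $r$ is bounded on the torus. By dominated convergence,

$$
\lim_{k\to\infty}\mathcal Z(\varepsilon,\alpha,k)=\mathbb E_\varepsilon\big[w^\alpha;\ \sup\nolimits_t|X_t|\le R\big].
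$$

Let $k\to\infty$ in (14), and then let $R\to\infty$ by monotone convergence. ∎

### A.3 Proofs of Propositions 2(i) and 3

**Proposition 2(i).** Write $M=M(\varepsilon_t,\alpha)$, $D=D_\alpha(\varepsilon)$ and $\delta=\alpha(1-\alpha)$, and define $M',D',\delta'$ likewise. We show that if $C>0$ and $M'\preceq CM$ for all $t$, then $D\le CD'$.

When $\delta\delta'\ne0$, we have $\log\mathbb E_\varepsilon w^\alpha=-\delta D$, and similarly with primes. In that case set

$$
G=\frac{C}{\delta'}M'-\frac1\delta M,\qquad\text{so that}\qquad\operatorname{adj}G=4\big(C\,M'^{-1}-M^{-1}\big). \tag{15}
$$

A symmetric $2\times2$ matrix and its adjugate have the same eigenvalues.

*Case 1: $\delta\delta'>0$.* The eigenvalues of $M_\theta=M'+\theta(CM-M')$ are nondecreasing in $\theta\in[0,1]$. They have the same signs at both ends, so $M_\theta$ is always invertible. Since

$$
\partial_\theta M_\theta^{-1}=-M_\theta^{-1}(CM-M')M_\theta^{-1}\preceq0,
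$$

we get $M'^{-1}\succeq C^{-1}M^{-1}$, and hence $G\succeq0$. Put $c=\delta'/(C\delta)>0$.

- If $\delta,\delta'>0$, then $cM\preceq M'$, and Proposition 1 gives $-\delta'D'\le-c\,\delta D$.
- If $\delta,\delta'<0$, then $c^{-1}M'\preceq M$, and Proposition 1 gives $|\delta|D\le c^{-1}|\delta'|D'$.

Both inequalities say that $D\le CD'$.

*Case 2: $\delta>0>\delta'$.* We apply Jarzynski's equality at a third schedule. The matrix $-G=M/\delta+CM'/|\delta'|$ has positive diagonal entries. By (15),

$$
\det G=\frac{\det(CM-M')}{\delta\delta'}\le0 .
$$

Therefore $-G=\kappa_tM(s_t,a_t)$ for smooth $\kappa_t,s_t>0$ and a continuous $a_t\notin(0,1)$. By continuity, either $a_t\ge1$ for all $t$ or $a_t\le0$ for all $t$. Now

$$
M(s,a)=a\,M(s,1)+(1-a)\,M(s,0), \tag{16}
$$

and both $M(s,1)$ and $M(s,0)$ are positive semidefinite. So there are a fixed $i\in\{0,1\}$ and a constant $T>0$ such that $-G\preceq T\,M(s_t,i)$ for all $t$. Since $\mathbb E_sw^i=1$ by (J), Proposition 1 gives $0\le T^{-1}(-D+CD')$.

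*Remaining cases.* The case $\delta<0\le\delta'$ cannot occur, because $M'\succeq0$ would force $M\succeq0$.

Suppose $\delta>0=\delta'$, and let $C_1>C$. Since $M$ is positive definite uniformly in $t$, we have $M(\varepsilon_t',a)\preceq C_1M$ for all $a\in(0,1)$ close to $\alpha'$. Apply Case 1, let $a\to\alpha'$ using (R), and let $C_1\downarrow C$.

The claim now holds for $\alpha\in(0,1)$ and every $\alpha'$. If $\alpha=1$, then (16) gives $M\preceq a^{-1}M(\varepsilon_t,a)$ for $a\in(0,1)$. Hence $D_a(\varepsilon)\le(C/a)D'$, and we let $a\uparrow1$. The case $\alpha=0$ is symmetric. ∎

**The last row of the table.** For $\alpha,\alpha'>1$, write $2\alpha-1=\cosh\tau$ and $2\alpha'-1=\cosh\tau'$ with $\tau,\tau'>0$. Then $e^{\tau/2}=\sqrt\alpha+\sqrt{\alpha-1}$, and (6) becomes

$$
(C\sinh\tau-\sinh\tau')^2\le2C\big(\cosh(\tau'-\tau)-\cosh\log\lambda\big).
$$

A solution $C\ge\lambda$ forces $|\tau'-\tau|\ge\log\lambda$. By (13) it also forces $\alpha'-1\ge C(\alpha-1)$, so $\tau'\ge\tau$. Conversely, if $\tau'\ge\tau+\log\lambda$, then $C=\sinh\tau'/\sinh\tau\ge e^{\tau'-\tau}\ge\lambda$ is a solution.

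**Proposition 3.** The constant $C_*$ is nondecreasing in $\lambda$, so (7) follows from the first three rows of the table.

For $a\in(0,1)$, the value $C=\lambda+\lambda^{-1}$ satisfies (6) with $(\alpha,\alpha')=(\frac12,a)$. Hence $D_a(\varepsilon')\ge h$. Since $x\mapsto x^a$ is subadditive,

$$
\tfrac14\le\mathbb E\,\bar w^{\,a}\le n^{1-a}\,\mathbb E_{\varepsilon'}w^a\le n^{1-a}e^{-a(1-a)h}.
$$

Thus $\log n\ge ah-(\log4)/(1-a)$. If $h>1$, take $1-a=h^{-1/2}$ to obtain (8). If $h\le1$, then (8) is trivial. ∎

### A.4 Proof of Proposition 7

We use the standard ground-state transformation. For the model (12),

$$
r=N^2ug-Nu',\qquad\hat b-\varepsilon U'=-2\varepsilon\ell',\qquad\text{where }\ \ell(x)=\frac N{2\varepsilon}\int_0^x(u+\varepsilon g)\,dy .
$$

The drift is Lipschitz, so Girsanov's theorem applies. Let $\xi_t=x+\sqrt{2\varepsilon}\,W_t$. Combining Girsanov's theorem with Itô's formula for $\ell(\xi_t)$ gives

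$$
\mathbb E_\varepsilon w^\alpha=\int\rho_0(x)\,\mathbb E\exp\Big(\ell(x)-\ell(\xi_1)+\int_0^1\big(\varepsilon\ell''-\varepsilon\ell'^2+\alpha r\big)(\xi_t)\,dt\Big)dx .
$$

The functions $u'$ and $g'$ are bounded. By (4) and the definition of a profile, the following estimates hold uniformly on $\mathbb R$:

$$
\varepsilon\ell''-\varepsilon\ell'^2+\alpha r=-\tfrac{N^2}4\,q_{\varepsilon,\alpha}\circ\gamma+O(N),\qquad U=\tfrac N2x^2+O(N),\qquad\ell=\tfrac N4x^2+O(N).
$$

It follows that $e^{-\ell}\le e^{O(N)}$ and $\int\rho_0e^\ell\le e^{O(N)}$. This gives the upper bound.

For the lower bound, let $x_*$ minimize the smooth coercive function $q_{\varepsilon,\alpha}\circ\gamma$. Restrict to $|x-x_*|\le N^{-1/2}$ and $\sup_t|\xi_t-x|\le N^{-1/2}$. By the Brownian small-ball estimate, this event has probability at least $e^{-O(N)}$. On it, $\ell=O(N)$, and $q_{\varepsilon,\alpha}(\gamma(\xi_t))$ exceeds its minimum by $O(1/N)$.

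When $(\varepsilon,\alpha)$ ranges over a compact set, $x_*$ stays bounded, so all the estimates are uniform. ∎

### A.5 Proof of Proposition 2(ii)

Keep the notation of Appendix A.3, and let $q,q'$ be the quadratic forms of $M,M'$. Suppose that $C>0$ and that $D\le CD'$ for all models (12). We show that $C\ge C_*$. The first step is to prove

$$
q'(z)>0\quad\Longrightarrow\quad q'(z)\le C\,q(z). \tag{17}
$$

**Proof of (17) when $\delta\delta'\ne0$.** Let $z$ be a unit vector with $q'(z)>0$, and let $y$ be a unit vector orthogonal to it. Since $\det M=4\delta\neq0$,

$$
\inf_{t\in\mathbb R}q(y+tz)=\begin{cases}4\delta/q(z),&q(z)>0,\\-\infty,&q(z)\le0,\end{cases} \tag{18}
$$

and likewise for $q'$.

Let $e_2=(0,1)$, so that $q'(e_2)=\varepsilon'>0$. Choose the sign of $z$ so that $z^TM'e_2\ge0$. Then $q'$ is positive on the segment joining $z$ to $e_2$.

Take a profile that comes up the vertical axis to $-Re_2$, follows straight segments through $y-Rz$ and $y+Rz$ to $Re_2$, and continues up the axis. For large $R$ we have $q'\ge cR^2$ off the middle segment, with $c>0$ independent of $R$. The minimum of $q'$ on the profile is therefore $4\delta'/q'(z)$. For fixed large $R$, Proposition 7 gives

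$$
\lim_{N\to\infty}N^{-2}D'=1/q'(z).
$$

If $\delta>0$, then $q$ is positive definite, so it is also at least of order $R^2$ off the middle segment. In the same way, $N^{-2}D\to1/q(z)$.

If $\delta<0$, Proposition 7 gives

$$
\lim_{N\to\infty}N^{-2}D\ \ge\ \frac1{4\delta}\min_{|t|\le R}q(y+tz).
$$

By (18), as $R\to\infty$ the right side tends to $1/q(z)$ if $q(z)>0$, and to $+\infty$ otherwise.

In both cases, $D\le CD'$ forces $q(z)>0$ and $1/q(z)\le C/q'(z)$. This is (17).

**Proof of (17) when $\delta\delta'=0$.** If $\alpha\in\{0,1\}$, move it slightly into $(0,1)$. If $\alpha'\in\{0,1\}$, move it slightly outside $[0,1]$. By (R), the assumed inequality holds for the perturbed orders with a constant that tends to $C$. Apply the previous case and pass to the limit at fixed $z$.

**From (17) to the matrix inequality.** This is a two-dimensional variant of the classical S-lemma, and we include its proof. Let

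$$
S=\sup\{q'(z)/q(z):q'(z)>0\}\in(0,C],\qquad p=Sq-q'.
$$

The form $p$ is nonnegative on the nonempty open cone $\{q'>0\}$. Take unit vectors $z_k\to z$, with each $z_k$ in this cone, such that $q'(z_k)/q(z_k)\to S$. Then $p(z_k)=o(q'(z_k))$, and so $p(z)=0$.

If $q'(z)>0$, then $z$ is a local minimum of $p$. Hence $p$ is positive semidefinite.

If $q'(z)=0$, then $z_k\ne z$ and $p(z_k)=o(|z_k-z|)$. Both the tangential and the radial derivative of $p$ vanish at $z$, so $p$ has rank at most one. Being nonnegative on an open set, it is again positive semidefinite.

Thus $M'\preceq SM$, which gives $C_*\le S\le C$. ∎

### A.6 Proofs of Propositions 4 and 5

**Proposition 4.** The matrix $\varepsilon M(\varepsilon,\frac12)=\operatorname{diag}(1,\varepsilon^2)$ is affine in $\varepsilon^2$. Suppose $\varepsilon_0^2=\theta\varepsilon_1^2+(1-\theta)\varepsilon_2^2$ with $\theta\in(0,1)$. Then (5) holds with equality for $c_1=\theta\varepsilon_1/\varepsilon_0$ and $c_2=(1-\theta)\varepsilon_2/\varepsilon_0$. Proposition 1 gives

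$$
\varepsilon_0B(\varepsilon_0)\ge\theta\,\varepsilon_1B(\varepsilon_1)+(1-\theta)\,\varepsilon_2B(\varepsilon_2).
$$

This is the concavity. A nonnegative concave function on $(0,\infty)$ is nondecreasing.

For the converse, note that the supporting lines of $G$ have nonnegative slopes and intercepts. On a given compact interval, $G$ can therefore be approximated uniformly by a finite minimum $\min_j(u_j^2+g_j^2s)$, with all $v_j=(u_j,g_j)\ne0$.

Build a profile from the vertical axis outside a large disk, arcs of the boundary circle, and radial excursions from that circle to each $v_j$ and back. For a large enough disk, the minimum of $q_{\varepsilon,1/2}$ on this profile is $\min_jq_{\varepsilon,1/2}(v_j)$ whenever $\varepsilon^2$ lies in the interval. By Proposition 7,

$$
N^{-2}\,\varepsilon B(\varepsilon)\to\min_j\,(u_j^2+g_j^2\varepsilon^2)
$$

uniformly there. A diagonal sequence completes the proof. ∎

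**Proposition 5.** We construct a model whose weight variance is sharply peaked at one value of $\varepsilon$, and then mix rescaled copies of it.

After a small perturbation we may assume $e>0$. Extend $f=1/e-1$ to a nonnegative continuous function with compact support in $(0,\infty)$. The map $x\mapsto1/(1+x)$ is $1$-Lipschitz on $[0,\infty)$, so it suffices to approximate $f$ uniformly on $I$ by $\mathbb E_\varepsilon w^2-1$.

*Step 1: a peak.* Choose a smooth compactly supported $u$ such that $xu(x)$ has maximum $1$, attained only at $x=1$. Use the profile $(u(x),x)$, so that $U=Nx^2/2$. The variance $k_N(\varepsilon)=\mathbb E_\varepsilon w^2-1$ is nonnegative and continuous in $\varepsilon$. By Proposition 7 and (4),

$$
1+k_N(\varepsilon)=e^{N^2\vartheta(\varepsilon)+O(N)},\qquad\vartheta(\varepsilon)=\max_x\Big[xu(x)-\frac{(u(x)-\varepsilon x)^2}{4\varepsilon}\Big],
$$

locally uniformly in $\varepsilon$. The function $\vartheta$ is continuous, $\vartheta(1)=1$, and $\vartheta(\varepsilon)<1$ for $\varepsilon\ne1$.

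*Step 2: superposition.* Choose $\Lambda>1$ such that $K=[1/\Lambda,\Lambda]$ contains $\varepsilon/s$ for all $\varepsilon\in I$ and $s\in\operatorname{supp}f$. Put $\kappa_N=\int_Kk_N(y)\,dy/y$. By Step 1, $\kappa_N=e^{N^2(1+o(1))}$, and the probability measures $k_N(y)\,dy/(\kappa_Ny)$ on $K$ concentrate at $y=1$. Hence, uniformly on $I$,

$$
\frac1{\kappa_N}\int_0^\infty f(s)\,k_N(\varepsilon/s)\,\frac{ds}s=\frac1{\kappa_N}\int_Kf(\varepsilon/y)\,k_N(y)\,\frac{dy}y\ \longrightarrow\ f(\varepsilon).
$$

Fix a large $N$ and approximate the first integral by a Riemann sum. This gives $s_1,\dots,s_m>0$ and $p_1,\dots,p_m\ge0$ such that $\sum_jp_jk_N(\varepsilon/s_j)$ is as close to $f$ on $I$ as we wish. Moreover, $\sum_jp_j=O(1/\kappa_N)$, which is less than one for large $N$.

*Step 3: a single model.* We use a slowly moving coordinate to select one of the copies. Choose disjoint bounded intervals $I_j$ of standard Gaussian measure $p_j$, and smooth functions $0\le\chi_j\le1$ supported in $I_j$. On $\mathbb R^{m+1}$, define the potential and the components of the drift by

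$$
U=\frac{x_0^2}{2L^2}+\sum_{j=1}^m\frac{Nx_j^2}{2s_j},\qquad\hat b^{\,0}=0,\qquad\hat b^{\,j}=-N\sqrt{s_j}\;\chi_j(x_0/L)\,u\big(x_j/\sqrt{s_j}\big).
$$

Use the variables $Y^0=X^0/L$ and $Y^j=X^j/\sqrt{s_j}$. Then $Y^0$ is a stationary Ornstein–Uhlenbeck process with unit variance and rate $\varepsilon/L^2$, and

$$
dY^j=-N\Big(\chi_j(Y^0)u(Y^j)+\frac{\varepsilon}{s_j}Y^j\Big)dt+\sqrt{\frac{2\varepsilon}{s_j}}\,dW^j,\qquad
r=\sum_j\chi_j(Y^0)\big(N^2Y^ju(Y^j)-Nu'(Y^j)\big).
$$

The residual $r$ is bounded by $O(N^2)$, and it vanishes unless $Y^0\in\bigcup_jI_j$. Both PINN losses are therefore $O(N^4/\kappa_N)$, which is below $\eta$ for large $N$.

As $L\to\infty$, we have $\mathbb E\sup_t|Y^0_t-Y^0_0|\to0$ uniformly for $\varepsilon\in I$. The drifts above and $r$ are Lipschitz in $Y$, and $r$ is bounded. By Gronwall's inequality, $\mathbb E_\varepsilon w^2$ converges uniformly on $I$ to its value with $Y^0$ frozen at $Y^0_0$.

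In the frozen system, the conditional second moment of $w$ is $1+k_N(\varepsilon/s_j)$ when $\chi_j(Y^0_0)=1$, and it is $1$ when $Y^0_0\notin\bigcup_jI_j$. Choose the $\chi_j$ so that the remaining values of $Y^0_0$ have sufficiently small probability. Since $w\le e^{O(N^2)}$, their contribution is as small as we wish. Then choose $L$ large. This makes $\mathbb E_\varepsilon w^2-1$ uniformly close to $\sum_jp_jk_N(\varepsilon/s_j)$ on $I$. ∎

### A.7 Proof of Proposition 6

Suppose first that $\Gamma$ is positive definite. The change of variables $x\mapsto\Gamma^{-1/2}x$ turns (10) into (1), preserves $r$, and maps a flat torus to a flat torus. So (14) holds for (10).

For singular $\Gamma$, apply (14) with $\Gamma+\zeta\,\mathrm{Id}$ and let $\zeta\downarrow0$ at fixed $k$ and $R$. The coefficients on the torus are Lipschitz, so the paths converge. The integrands are bounded and continuous, so the quantities $\mathcal Z$ converge as well. The rest of Appendix A.2 is unchanged, and Proposition 1 follows for (10).

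The system (11) has the form (10) in the variables $(x,p)$, with schedule $1/\varepsilon_t$ and

$$
\bar U_t=U_t(x)+\frac{|p|^2}{2\mu},\qquad\bar b_t=\big(\hat b_t(x)+p,\ -\mu\nabla U_t(x)\big),\qquad\Gamma=\operatorname{diag}(0,\mu^2\,\mathrm{Id}).
$$

The Hamiltonian terms cancel in $\nabla\cdot\bar b-\nabla\bar U\cdot\bar b-\partial_t\bar U$, which therefore equals $r$. The matrix $M(1/\varepsilon,\alpha)$ is $M(\varepsilon,\alpha)$ with its two coordinates exchanged, so condition (5) is unaffected by inverting all the schedules. Proposition 1 thus holds for (11).

The other assertions were derived from Proposition 1, (J) and (R) alone, so they hold too. ∎
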